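\documentclass{article}
\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{pbm}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\risk}{\mathcal{E}}

\begin{document}

\title{Kernel machines with many layers and the optimality of a fixed kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the cost of learning Gaussian kernel machines of arbitrary depth and width. The answer depends on one number $\Lambda$, essentially the product of the norms of the hidden layers. First, the minimax excess risk with $\ell$ examples is shown to be of order $\Lambda/\sqrt{\ell}$. The main result is that every such machine lies within uniform distance $\varepsilon$ of a function of norm at most $(2/\varepsilon)^{5\Lambda}$ in one fixed reproducing kernel Hilbert space (RKHS). Depth, width and input dimension play no further role. Earlier results of this kind involve a tower of exponentials, or a power of $\log(1/\varepsilon)$ in the exponent that grows with the depth. It follows that ordinary regularized least squares competes with all these machines, under every distribution, in time $(1/\varepsilon)^{O(\Lambda)}$. Finally, the exponent is shown to be optimal up to a constant factor, among all kernels, all multiple kernel learning methods and all statistical query algorithms. The proof controls a commutator with the integral operator of the kernel. It also applies to residual architectures, other radial kernels, and $\tanh$ and ReLU networks.
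\end{abstract}

\section{Introduction} \label{sec01}

Kernel learning is motivated by the belief that a kernel chosen in advance is too rigid. Dinuzzo \cite{Dinuzzo10} connected this belief with the question of depth. He proved a representer theorem for the composition of two RKHS layers, and showed that multiple kernel learning is the case in which the second layer is linear. Bohn, Griebel and Rieger \cite{Bohn19} extended the representer theorem to any number of layers. These results reduce training to a finite, in general non-convex, problem. They leave open how much is gained by the additional layers, and how much of the gain is available to an efficient algorithm.

One way to approach the second question is to simulate a deep architecture inside a single RKHS. Shalev-Shwartz, Shamir and Sridharan \cite{SSS11} showed that one sigmoidal unit of slope $\Lambda$ is $\varepsilon$-close to a function of norm $(\Lambda/\varepsilon)^{O(\Lambda)}$ for the kernel
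\begin{equation}\label{E01}
K(x,x') = \frac{1}{1-\langle x,x'\rangle/2}.
\end{equation}
The known extensions to several layers deteriorate quickly with the depth. Zhang, Lee and Jordan \cite{Zhang16} embed networks with certain entire activations into a recursively defined RKHS, with a norm bound that is exponentiated once per layer. Another approach replaces each activation by a polynomial and composes the polynomials \cite{Goel17,Chandra25}. Then the degrees multiply, and the logarithm of the norm acquires a factor $\log(1/\varepsilon)$ for each sigmoidal layer, or $1/\varepsilon$ for each ReLU layer. Dependence on the depth can be avoided by retaining only the Lipschitz constant of the upper layers, but the sample complexity of this larger class is exponential in $\Lambda^2/\varepsilon^2$ \cite{Magen23}.

We show that a machine of any depth is no more expensive than a single unit of slope $\Lambda$. No layer is approximated. Instead, we introduce a seminorm that measures how far multiplication by a function is from commuting with a small power of the integral operator of (\ref{E01}). This seminorm satisfies a chain rule whose leading constant is exactly one. Commutator estimates are the basic tool in the theory of operator Lipschitz functions \cite{Aleksandrov16}, and the link between powers of the integral operator and approximation is classical in learning theory \cite{Smale03}. For Boolean formulas, an analogous loss of a logarithm per level was removed by quantum query methods \cite{Reichardt11}. To our knowledge, the seminorm and its use for multi-layer machines are new.

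In section \ref{sec02}, the architecture is defined and its statistical complexity is determined. Section \ref{sec03} contains the simulation theorem and its extensions to other types of layers. In section \ref{sec04}, the theorem is applied to regularized least squares, and matching lower bounds are given. Proofs are collected in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants.

\section{Kernel machines with many layers} \label{sec02}

Let $X$ be the unit ball of a real separable Hilbert space $Z_0$. This covers any input set with a kernel $K^1$ such that $K^1(x,x)\le 1$: replace each input by its feature vector, and $\langle x,x'\rangle$ by $K^1(x,x')$. A \emph{kernel machine with $L\ge2$ layers} is a composition
\begin{equation}\label{E02}
f = f_L\circ\cdots\circ f_1, \qquad f_j: Z_{j-1}\rightarrow Z_j, \qquad Z_L=\R,
\end{equation}
where the hidden spaces $Z_j$ are separable Hilbert spaces of finite or infinite dimension. The first layer is linear, and $\|f_1\|$ is its Hilbert--Schmidt norm. For $j\ge 2$, the components of $f_j$ belong to the RKHS of the Gaussian kernel $\exp(-\|z-z'\|^2/2)$ on $Z_{j-1}$, and $\|f_j\|^2$ is the sum of their squared norms. These are the usual norms of vector-valued RKHS \cite{Micchelli05}. A different bandwidth can be absorbed into the preceding layer.

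For $B=(B_1,\ldots,B_{L-1})$, let $\F(B)$ denote the set of maps (\ref{E02}), with arbitrary hidden spaces, such that $\|f_j\|\le B_j$ for $j<L$ and $\|f_L\|\le 1$. All these maps are bounded by one. Define the \emph{gain}
\begin{equation}\label{E03}
\Lambda = \prod_{j=1}^{L-1} r_j, \qquad r_j := \max\{B_j,\ 1+B_j/2\}.
\end{equation}
When all $B_j\ge 2$, the gain is the product of the $B_j$.

Let $(x_i,y_i)$, $i=1,\ldots,\ell$, be independent examples from a distribution on $X\times[-1,1]$. The \emph{risk} of a predictor $h$ is $\risk(h)=\E(y-h(x))^2$, and its \emph{excess risk} is $\risk(h)-\inf_{\F(B)}\risk$. With the square loss and norm constraints, the training problem of \cite{Dinuzzo10,Bohn19} reads as follows.

\begin{pbm}\label{PBM01}
\[
\min_{f\in\F(B)} \sum_{i=1}^{\ell}\left(y_i-f(x_i)\right)^2 .
\]
\end{pbm}

\begin{thm}\label{THM1}
For any $x_1,\ldots,x_\ell\in X$ and independent uniform signs $\sigma_i$,
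\begin{equation}\label{E04}
\E\sup_{f\in\F(B)}\frac{1}{\ell}\sum_{i=1}^{\ell}\sigma_i f(x_i)\le \frac{C\Lambda}{\sqrt{\ell}}.
\end{equation}
Hence, solutions of Problem \ref{PBM01} have expected excess risk at most $C\Lambda/\sqrt{\ell}$. Conversely, suppose that all $B_j\ge 2$, that $\ell\ge\Lambda^2$, and that $\dim Z_0\ge 4\Lambda\sqrt{\ell}$. Then every estimator has expected excess risk at least $c\Lambda/\sqrt{\ell}$ for some distribution.
\end{thm}

The proof peels off one layer at a time, as is customary for neural networks \cite{Bartlett02,Golowich18}. Related bounds for compositions of RKHS can be found in \cite{Maurer16,Follain25,Mohammadigohari26}. The features of (\ref{E04}) that matter here are the absence of the hidden dimensions and of any constant factor per layer. Thus, $O(\Lambda^2/\varepsilon^2)$ examples suffice for excess risk $\varepsilon$, provided that a global minimizer of Problem \ref{PBM01} can be found.

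\section{Many layers as a kernel machine with one layer} \label{sec03}

Let $\HH$ denote the RKHS of the kernel (\ref{E01}) on $X$. The following is the main result of the paper.

\begin{thm}\label{THM2}
Let $f\in\F(B)$ and $\theta=1/(5\Lambda)$. For every $\lambda>0$, there exists $g\in\HH$ such that
\begin{equation}\label{E05}
\|f-g\|_\infty^2+\lambda\|g\|_{\HH}^2\le 4\lambda^{\theta}.
\end{equation}
In particular, for every $\varepsilon\in(0,1]$, there exists $g\in\HH$ such that
\[
\|f-g\|_\infty\le\varepsilon, \qquad \|g\|_{\HH}\le (2/\varepsilon)^{5\Lambda}.
\]
\end{thm}

The representer theorem expresses a trained machine as a single layer whose kernel depends on the data. In Theorem \ref{THM2}, the kernel depends neither on the data nor on the architecture.

The proof has three steps. Fix a probability measure $\mu$ on $X$ with finite support, and consider the finite dimensional complex space $L^2(\mu)$. Introduce the operators
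\[
(Gu)(x)=\int K(x,x')u(x')\,d\mu(x'), \qquad M_hu=hu .
\]
Since $\HH$ contains all polynomials in finitely many coordinates, $G$ is positive definite. Moreover, $\|G\|\le 2$. The first step reduces uniform approximation to an estimate in $L^2(\mu)$.

\begin{lem}\label{LEM1}
Let $f:X\rightarrow\R$ and $\lambda,\delta>0$. Suppose that $\lambda\langle f,(G+\lambda I)^{-1}f\rangle\le\delta$ for every finitely supported $\mu$. Then $\|f-g\|_\infty^2+\lambda\|g\|_{\HH}^2\le\delta$ for some $g\in\HH$. In particular, (\ref{E05}) holds if $0<\theta\le1$ and $\|G^{-\theta/2}f\|\le 2$ for every such $\mu$.
\end{lem}

The quantity $\|G^{-\theta/2}f\|$ does not behave well under composition. The second step replaces it with a quantity that does. For $0<\theta\le 1/2$ and a real function $h$, let
\begin{equation}\label{E06}
A_h := G^{-\theta/2}M_hG^{\theta/2}, \qquad \nu(h):=\frac12\left\|A_h-A_h^*\right\|,
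\end{equation}
where the norm is the operator norm. Then $\nu$ is a seminorm that vanishes on constants.

\begin{lem}\label{LEM2}
For every $w\in Z_0$ and every real function $h$,
\begin{align}
\nu(\langle w,\cdot\rangle) &\le \sqrt{2}\,\theta\|w\|, \label{E07}\\
\nu(\cos h) &\le \sinh\nu(h), \label{E08}\\
\|G^{-\theta/2}h\| &\le 2^{\theta/2}\|h\|_\infty+2\nu(h). \label{E09}
\end{align}
\end{lem}

The map $h\mapsto A_h$ preserves sums and products. Computing $A_f$ therefore amounts to running the machine on commuting operators in place of numbers. By (\ref{E07}), the inputs have imaginary parts of order $\theta$. By (\ref{E08}), small imaginary parts grow almost as they would under a first order perturbation.

The third step carries this through a layer of arbitrary width. Let $\xi$ be a standard Gaussian variable and $\omega$ a standard Gaussian vector in $\R^n$. For a function $z$ from the support of $\mu$ into $\R^n$, define
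\[
[z]:=\sup_{p=1,2,\ldots}\left(\frac{\E_\omega\,\nu(\langle\omega,z\rangle)^{2p}}{\E\,\xi^{2p}}\right)^{1/(2p)} .
\]
By Minkowski's inequality, $[\,\cdot\,]$ is a seminorm. It coincides with $\nu$ when $n=1$.

\begin{lem}\label{LEM3}
Suppose that the hidden spaces are finite dimensional. Then
\[
[f_1]\le\sqrt2\,\theta\|f_1\|, \qquad [f_j\circ z]\le\|f_j\|\,[z]\,e^{[z]^2} \quad (j\ge 2).
\]
\end{lem}

When $\theta$ is a small multiple of $1/\Lambda$, the product of the factors $e^{[z]^2}$ over all the layers is bounded by an absolute constant. This gives Theorem \ref{THM2}.

\subsection{Other layers} \label{sec03.1}

Lemma \ref{LEM2} does not involve the Gaussian kernel, and can be applied to other architectures. Let $z_j$ denote the output of layer $j$. A layer $1<j<L$ is called \emph{residual} if $Z_j=Z_{j-1}$ and $z_j=z_{j-1}+f_j(z_{j-1})$. For such a layer, put $r_j=1+B_j$ in (\ref{E03}).

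\begin{thm}\label{THM3}
Let $0<\varepsilon\le 1$.
\begin{enumerate}
\item[(a)] Theorem \ref{THM2} remains true when any number of layers are residual.
\item[(b)] Theorem \ref{THM2} and part (a) also hold for networks with $f_1(x)=W_1x$ and $f_j(z)=W_j\tanh(z+b_j)$. Here, the rows of $W_1$ have Euclidean norm at most $B_1$, and for $j\ge2$ the absolute row sums of $W_j$ are at most $B_j$, with $B_L=1$.
\item[(c)] Replace the Gaussian kernels by kernels $\E_s\exp(-s^2\|z-z'\|^2/2)$ with $\E s^2\le 1$, where the law of $s$ may depend on the layer. Then every $f\in\F(B)$ is uniformly $\varepsilon$-close to some $g\in\HH$ with
\[
\log\|g\|_{\HH}\le C(1+B_1\cdots B_{L-1})/\varepsilon .
\]
\item[(d)] Let $f$ be a ReLU network without biases, having $L$ weight matrices whose Frobenius norms have product at most one. Then $f$ is uniformly $\varepsilon$-close to some $g\in\HH$ with
\[
\log\|g\|_{\HH}\le \varepsilon^{-1}\left(C\log(2L/\varepsilon)\right)^{L}.
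\]
\end{enumerate}
\end{thm}

In a purely residual architecture, $\Lambda\le\exp(\sum_jB_j)$. Parts (a) and (b) therefore give a polynomial bound in $1/\varepsilon$ that stays fixed as the depth tends to infinity with bounded total norm. By Schoenberg's theorem \cite{Schoenberg38}, part (c) covers, up to scaling, all twice differentiable radial kernels that are positive definite in every dimension. In part (d), the exponent matches the value $O(1/\varepsilon)$ known for a single ReLU \cite{Goel17}, up to logarithmic factors, at every fixed depth.

\section{Regularized least squares with one layer} \label{sec04}

Theorem \ref{THM2} suggests replacing Problem \ref{PBM01} by the following.

\begin{pbm}\label{PBM02}
\[
\min_{g\in\HH}\left(\frac{1}{\ell}\sum_{i=1}^{\ell}\left(y_i-g(x_i)\right)^2+\lambda\|g\|_{\HH}^2\right), \qquad \lambda=\ell^{-1/3}.
\]
\end{pbm}

\noindent Its solution $\widehat g$ is obtained from one linear system of order $\ell$. There is no parameter to tune.

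\begin{thm}\label{THM4}
For every distribution on $X\times[-1,1]$, every $L$ and every $B$,
\[
\E\,\risk(\widehat g)\le\inf_{f\in\F(B)}\risk(f)+C\,\ell^{-1/(30\Lambda)} .
\]
The same holds for the architectures in parts (a) and (b) of Theorem \ref{THM3}.
\end{thm}

Hence, excess risk $\varepsilon\le1/2$ is reached with $(1/\varepsilon)^{O(\Lambda)}$ examples, inner products and arithmetic operations.

\subsection{Optimality of the exponent} \label{sec04.1}

The rate of Theorem \ref{THM4} is much slower than that of Theorem \ref{THM1}. One may hope to recover the difference with a better kernel, or by learning the kernel. Consider two families of methods.

A \emph{multiple kernel method} with $m$ basis kernels $\widetilde K_1,\ldots,\widetilde K_m$ is any rule whose output lies in the span of the functions $\widetilde K_a(x_i,\cdot)$. The basis kernels may depend on the inputs $x_i$, and the coefficients may depend on all the data. This includes RLS2 \cite{Dinuzzo10}, and the learning of linear combinations of $m$ kernels with any loss and any penalty on the weights.

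A \emph{statistical query algorithm} with tolerance $\tau$ \cite{Kearns98} accesses the distribution by adaptively choosing functions $\phi(x,y)$ with values in $[-1,1]$. It receives $\E\phi$ up to an arbitrary error of size $\tau$. Its computations and its output are unrestricted. This includes gradient training of any architecture with bounded gradients whose expectations are known only to precision $\tau$.

\begin{thm}\label{THM5}
Let $\Lambda\ge C$ and $0<\varepsilon\le\Lambda^{-2}$. There exists a class $\F(B)$ with gain at most $\Lambda$, depth $O(\log\log(1/\varepsilon))$ and input dimension $O(\Lambda\log(1/\varepsilon))$, such that the following hold.
\begin{enumerate}
\item[(a)] If every $f\in\F(B)$ is uniformly $\varepsilon$-close to a function of norm at most $R$ in the RKHS of a kernel bounded by one, then $R\ge\varepsilon^{-c\Lambda}$.
\item[(b)] If a multiple kernel method has expected excess risk at most $\varepsilon$ whenever $y=f(x)$ with $f\in\F(B)$, then $\ell m\ge\varepsilon^{-c\Lambda}$.
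\item[(c)] If, for every distribution, an algorithm with $q$ statistical queries of tolerance $\tau$ reaches excess risk $\varepsilon$ with probability at least $1/2$, then $q/\tau^2\ge\varepsilon^{-c\Lambda}$.
\end{enumerate}
\end{thm}

The counting arguments are the standard ones for parities \cite{Blum94,Kearns98,Kamath20}. The specific ingredient is a machine with two-dimensional hidden layers that doubles a frequency at each layer, while its total gain stays bounded.

\section{Conclusions} \label{sec05}

For Gaussian kernel machines of gain $\Lambda$, global training needs $O(\Lambda^2/\varepsilon^2)$ examples. In the worst case, a fixed kernel needs $(1/\varepsilon)^{\Theta(\Lambda)}$. The statistical advantage of learning the layers is therefore exponential. On the other hand, neither multiple kernel learning nor any statistical query algorithm improves the worst-case cost of Problem \ref{PBM02} by more than a constant factor in the exponent.

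The lower bounds do not cover all algorithms. They are built from parities, for which methods outside the statistical query model are faster even in the presence of noise \cite{Blum03}. They also do not exclude large benefits of kernel learning on particular distributions. We do not know whether the dependence on the depth can be removed from part (d) of Theorem \ref{THM3}.

\appendix

\section*{Appendix (proofs)}

All the estimates on layers concern finitely many inputs. In proving them, we may assume that the hidden spaces are finite dimensional. Indeed, restricting a layer to a subspace and projecting its values onto a subspace do not increase its norm. Two standard facts will be used.

First, the Gaussian kernel equals $\E_\omega e^{\mathrm{i}\langle\omega,z-z'\rangle}$. Hence, every real $g$ in its RKHS can be written as
\begin{equation}\label{E10}
g(z)=\E_\omega\left[a(\omega)\cos\left(\langle\omega,z\rangle+b(\omega)\right)\right], \qquad a\ge0, \quad |b|\le\pi, \quad \E a^2=\|g\|^2 .
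\end{equation}

Second, let $\omega$ be standard Gaussian in $Z_j$, and let $N_j(\omega)$ be the norm of the scalar function $\langle\omega,f_j\rangle$. Then $N_j^2$ is a positive semi-definite quadratic form with trace $\|f_j\|^2$. Diagonalization and Jensen's inequality give
\begin{equation}\label{E11}
\E N_j^{2p}\le\|f_j\|^{2p}\,\E\,\xi^{2p}, \qquad p=1,2,\ldots
\end{equation}

\medskip
\noindent \textbf{Proof of Theorem \ref{THM1}}

Let $\mathcal{C}_0$ be the set of linear functions of norm at most one. For $j\ge1$, let $\mathcal{C}_j$ be the set of scalar functions $g\circ z_j$, where $z_j=f_j\circ\cdots\circ f_1$ satisfies the norm constraints and $\|g\|\le1$. These sets are closed under multiplication by numbers in $[-1,1]$, and $\mathcal{C}_{L-1}=\F(B)$. Put
\[
\alpha_j=\ell^{-1/2}\,\E\sup_{h\in\mathcal{C}_j}\sum_i\sigma_ih(x_i),
\]
so that $\alpha_0\le 1$. Fix $j\ge1$ and any $\alpha>\alpha_{j-1}$. For $t\ge0$, define
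\[
S(t)=\ell^{-1/2}\sup\Big\{\sum_i\sigma_i\cos(h(x_i)+b):\ h\in t\,\mathcal{C}_{j-1},\ |b|\le\pi\Big\}.
\]
This random function is non-negative and non-decreasing. The contraction principle for $1$-Lipschitz maps, in its form without absolute values \cite{Ledoux91}, gives $\E S(t)\le t\alpha+\pi$. Changing one sign changes $S(t)$ by at most $2/\sqrt\ell$. By the bounded differences inequality, $S(t)$ exceeds its mean by $u\ge0$ with probability at most $e^{-u^2/2}$. Therefore
\[
D:=\sup_{n=1,2,\ldots}\left(S(n/\alpha)-n-\pi-\sqrt n\right)_+ \quad\textrm{ satisfies }\quad \E D\le\sum_{n\ge1}e^{-n/2}<2 .
\]
Taking $n=\lfloor t\alpha\rfloor+1$, we have $S(t)\le t\alpha+\sqrt{t\alpha}+2+\pi+D$ for all $t$.

Now let $h=g\circ z_j\in\mathcal{C}_j$. For each $\omega$, the function $\langle\omega,z_j\rangle$ belongs to $N_j(\omega)\,\mathcal{C}_{j-1}$. By (\ref{E10}), the Cauchy--Schwarz and Minkowski inequalities, and (\ref{E11}),
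\[
\ell^{-1/2}\sum_i\sigma_ih(x_i)\le\left(\E_\omega S(N_j)^2\right)^{1/2}\le B_j\alpha+\sqrt{B_j\alpha}+2+\pi+D .
\]
The right side does not depend on $h$. Taking expectations and letting $\alpha$ decrease to $\alpha_{j-1}$ gives $\sqrt{\alpha_j}\le\sqrt{B_j\alpha_{j-1}}+3$. By induction,
\[
\sqrt{\alpha_{L-1}}\le 3\sum_{n=1}^{L}\ \prod_{n\le j<L}\sqrt{B_j}
=3\sqrt\Lambda\,\sum_{n=1}^{L}\ \prod_{j<n}r_j^{-1/2}\prod_{n\le j<L}(B_j/r_j)^{1/2}.
\]
All the factors in the last two products are at most one. If $B_j\ge1$, then $1/r_j\le2/3$. If $B_j<1$, then $B_j/r_j\le 2/3$. Let $u_n$ count the indices $j<n$ with $B_j\ge1$, and let $v_n$ count the indices $j\ge n$ with $B_j<1$. Since $u_n-v_n$ is strictly increasing, the pairs $(u_n,v_n)$ are distinct. The last sum is thus at most $\sum_{u,v\ge0}(2/3)^{(u+v)/2}<30$. This proves (\ref{E04}). The square loss is $4$-Lipschitz on $[-1,1]$, so the risk bound follows by symmetrization and contraction \cite{Bartlett02}.

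For the lower bound, let $n=\lceil4\Lambda\sqrt\ell\,\rceil\ge4\Lambda^2$, and let $x$ be uniform on orthonormal vectors $e_1,\ldots,e_n$. For $s\in\{\pm1\}^n$, take scalar hidden layers and
\[
f_1(x)=\frac{B_1}{\sqrt n}\sum_as_a\langle e_a,x\rangle, \qquad f_j(z)=B_j\,z\,e^{-z^2/2}, \qquad B_L:=1 .
\]
These layers have norms $B_j$, see (\ref{E12}) below. At every input $e_a$, we have $|z_j|\le B_1\cdots B_j/\sqrt n$, whence $\sum_{j<L}z_j^2\le\frac43\Lambda^2/n\le\frac13$. It follows that $f(e_a)=s_a\gamma$, where
\[
e^{-1/6}\Lambda/\sqrt n\le\gamma\le\Lambda/\sqrt n\le1/2 .
\]
Let $y\in\{\pm1\}$ have conditional mean $f(x)$. If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the samples is
\[
\frac{\ell}{n}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3\ell\gamma^2}{n}\le\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. Hence, for uniformly random $s$, any estimator misses the sign of $f(e_a)$ with probability at least $1/4$. Its average excess risk is at least $\gamma^2/4\ge c\Lambda/\sqrt\ell$.

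\medskip
\noindent \textbf{Proof of Lemma \ref{LEM1}}

The closed form solution of regularized least squares gives
\[
\min_{g\in\HH}\left(\int(f-g)^2d\mu+\lambda\|g\|_{\HH}^2\right)=\lambda\langle f,(G+\lambda I)^{-1}f\rangle\le\delta .
\]
Fix a finite set $T\subset X$ and let $\mu$ range over the probability measures on $T$. The objective is linear in $\mu$, and convex and uniformly coercive in $g$. Moreover, $g$ can be restricted to the span of the kernel sections at $T$. By the minimax theorem, the sets
\[
\left\{g\in\HH:\ (f(x)-g(x))^2+\lambda\|g\|_{\HH}^2\le\delta\right\}, \qquad x\in T,
\]
have a common point. They are closed, bounded and convex, hence weakly compact. Their intersection over all $x\in X$ is therefore non-empty. The last assertion follows from $\lambda/(s+\lambda)\le(\lambda/s)^\theta$, applied to the eigenvalues $s$ of $G$.

\medskip
\noindent \textbf{Proof of Lemma \ref{LEM2}}

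Let $h=\langle w,\cdot\rangle$ with $\|w\|=1$. The kernel
\[
\left(2-h(x)h(x')\right)K(x,x')=2+\left(\langle x,x'\rangle-h(x)h(x')\right)K(x,x')
\]
is positive semi-definite by the Schur product theorem. Hence $M_hGM_h\le2G$, that is, $\|G^{-1/2}M_hG^{1/2}\|\le\sqrt2$. For real $t$, the operator $U=e^{\mathrm{i}tM_h}$ is unitary, and the exponential series gives $\|G^{-1/2}UG^{1/2}\|\le e^{\sqrt2|t|}$. Equivalently,
\[
UGU^*\le e^{2\sqrt2|t|}\,G .
\]
The L\"owner--Heinz theorem states that $0\le P\le Q$ implies $P^\theta\le Q^\theta$ for $0\le\theta\le1$ \cite{Bhatia97}. It yields $UG^\theta U^*\le e^{2\sqrt2\theta|t|}G^\theta$, that is,
\[
\|e^{\mathrm{i}tA_h}\|\le e^{\sqrt2\,\theta|t|}.
\]
Write $A_h=S+\mathrm{i}T$, with $S$ and $T$ self-adjoint, so that $\nu(h)=\|T\|$. For a unit vector $u$, the derivative of $\|e^{\mathrm{i}tA_h}u\|^2$ at $t=0$ is $-2\langle u,Tu\rangle$. Using both signs of $t$, we obtain $|\langle u,Tu\rangle|\le\sqrt2\,\theta$. This proves (\ref{E07}).

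Now let $h$ be arbitrary, and write again $A_h=S+\mathrm{i}T$. By iterating Duhamel's formula,
\[
e^{\mathrm{i}S\pm T}=\sum_{n\ge0}(\pm1)^n\int e^{\mathrm{i}(1-t_1)S}\,T\,e^{\mathrm{i}(t_1-t_2)S}\,T\cdots T\,e^{\mathrm{i}t_nS}\,dt,
\]
where the $n$-th integral is over $1\ge t_1\ge\cdots\ge t_n\ge0$. The exponentials on the right are unitary, so the $n$-th term has norm at most $\|T\|^n/n!$. In the difference, only odd terms survive:
\[
\|e^{\mathrm{i}A_h}-e^{\mathrm{i}A_h^*}\|\le2\sinh\|T\| .
\]
The same holds with $-h$ in place of $h$. Since $A_{\cos h}=\cos A_h$ and $A_{\cos h}^*=\cos A_h^*$, (\ref{E08}) follows.

Finally, the constant function $\mathbf{1}$ is a unit vector of $L^2(\mu)$. Since $K-1$ is a positive semi-definite kernel, $G\ge\mathbf{1}\mathbf{1}^*$, and so $\langle\mathbf{1},G^{-1}\mathbf{1}\rangle\le1$. By Jensen's inequality, $\|G^{-s}\mathbf{1}\|\le1$ for $0\le s\le1/2$. Inequality (\ref{E09}) now follows from $\|G\|\le2$ and the identity
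\[
G^{-\theta/2}h=A_hG^{-\theta/2}\mathbf{1}=G^{\theta/2}M_hG^{-\theta}\mathbf{1}+(A_h-A_h^*)\,G^{-\theta/2}\mathbf{1}.
\]

\medskip
\noindent \textbf{Proof of Lemma \ref{LEM3}}

By (\ref{E07}), $\nu(\langle\omega,f_1\rangle)\le\sqrt2\,\theta N_1(\omega)$. The first inequality follows from (\ref{E11}).

Let $\eta=[z]$. The Taylor series of $\sinh^2$ has only even powers, with non-negative coefficients. Hence
\[
\E_\omega\sinh^2\nu(\langle\omega,z\rangle)\le\E\sinh^2(\eta\xi)=\frac{e^{2\eta^2}-1}{2}\le\eta^2e^{2\eta^2}.
\]
Let $g$ be a scalar function in the Gaussian RKHS. Apply the seminorm $\nu$ to (\ref{E10}), recalling that it ignores the constant $b(\omega)$. By (\ref{E08}) and the Cauchy--Schwarz inequality,
\[
\nu(g\circ z)\le\E_\omega\left[a(\omega)\sinh\nu(\langle\omega,z\rangle)\right]\le\|g\|\,\eta\,e^{\eta^2}.
\]
Now take $g=\langle\omega',f_j\rangle$, where $\omega'$ is standard Gaussian in $Z_j$, and use (\ref{E11}).

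\medskip
\noindent \textbf{Proof of Theorem \ref{THM2}}

Residual layers are allowed in this proof. Put $\kappa_j=1$ if layer $j$ is residual, and $\kappa_j=0$ otherwise. In both cases,
\[
\kappa_j+B_j\le r_j, \qquad B_j/r_j\le2(r_j-1)\le r_j^2-1 .
\]
Fix $\mu$, and let $\eta_j=[z_j]$ and $\Lambda_j=r_1\cdots r_j\le\Lambda$. We claim that
\[
\eta_j\le\sqrt2\,\theta\Lambda_j\exp\left(4.4\,\theta^2\Lambda_j^2\right), \qquad 1\le j<L .
\]
For $j=1$, this follows from Lemma \ref{LEM3}. Suppose that it holds for $j-1$, and write $\eta=\eta_{j-1}$. Since $\theta\Lambda=1/5$, we have $\eta\le2\theta\Lambda_{j-1}\le0.4$, and therefore $e^{\eta^2}\le1+1.1\eta^2$. By Lemma \ref{LEM3},
\begin{align*}
\eta_j\le\kappa_j\eta+B_j\eta\,e^{\eta^2}
&\le r_j\eta\left(1+1.1\,(r_j^2-1)\,\eta^2\right)\\
&\le r_j\eta\exp\left(4.4\,\theta^2(\Lambda_j^2-\Lambda_{j-1}^2)\right).
\end{align*}
This proves the claim. In particular, $\eta_{L-1}\le0.34$. One more application of Lemma \ref{LEM3} gives $\nu(f)\le0.4$. By (\ref{E09}),
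\[
\|G^{-\theta/2}f\|\le2^{0.1}+0.8<2 .
\]
As $\mu$ is arbitrary, Lemma \ref{LEM1} gives (\ref{E05}). For the last assertion, take $\lambda=(\varepsilon/2)^{2/\theta}$.

\medskip
\noindent \textbf{Proof of Theorem \ref{THM3}}

Part (a) was included in the previous proof.

(b) For real $u$ and $0\le\eta<\pi/2$, we have the classical integrals
\[
\tanh u=\int_0^\infty\frac{\sin(su)}{\sinh(\pi s/2)}\,ds, \qquad \tan\eta=\int_0^\infty\frac{\sinh(s\eta)}{\sinh(\pi s/2)}\,ds .
\]
By (\ref{E08}), $\nu(h)\le\eta\le1$ implies $\nu(\tanh(h+b))\le\tan\eta\le\eta e^{\eta^2}$. Let $\eta_j$ be the largest value of $\nu$ on a coordinate of $z_j$. These numbers satisfy the inequalities used in the proof of Theorem \ref{THM2}, and $|f|\le1$. That proof applies without changes.

(c) Define
\[
\nu_0(h)=\lim_{\theta\rightarrow0}\frac{\nu(h)}{\theta}=\frac12\left\|(\log G)M_h-M_h\log G\right\| .
\]
By Lemma \ref{LEM2}, $\nu_0(\langle w,\cdot\rangle)\le\sqrt2\|w\|$ and $\nu_0(\cos h)\le\nu_0(h)$. Representation (\ref{E10}) holds with frequency $s\omega$, where $s$ is independent of $\omega$, and $a,b$ depend on both variables. As in Lemma \ref{LEM3}, the quantity $(\E_\omega\nu_0(\langle\omega,z_j\rangle)^2)^{1/2}$ is multiplied by at most $B_j$ at layer $j$. Hence $\nu_0(f)\le\sqrt2P$, where $P=B_1\cdots B_{L-1}$.

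Since $\log^2t\le1/t$ on $(0,2]$, we have $\|(\log G)\mathbf{1}\|\le1$. Applying the commutator to $\mathbf{1}$ gives $\|(\log G)f\|\le1+3P$. For $\lambda<1$, separate the eigenvalues of $G$ above and below $\sqrt\lambda$:
\[
\lambda\langle f,(G+\lambda I)^{-1}f\rangle\le\sqrt\lambda+\frac{4(1+3P)^2}{\log^2\lambda}.
\]
The right side is at most $\varepsilon^2$ when $\log(1/\lambda)=C(1+P)/\varepsilon$. Lemma \ref{LEM1} completes the proof.

(d) Let $p_1$ be the vector of the Euclidean norms of the rows of $W_1$, and let $p_j=|W_j|\,p_{j-1}$, with entrywise absolute values. Then $p_L$ is at most the product of the Frobenius norms. Divide each unit by the corresponding entry of $p_j$, discarding units for which this entry is zero. By homogeneity, we obtain a network for $f$ in which the rows of $W_1$ have Euclidean norm at most one, and all later absolute row sums are at most one. All arguments of the activations then lie in $[-1,1]$.

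Let $N=\lceil2L/\varepsilon\rceil\ge4$. By the Fourier series of $|u|$, the function
\[
\rho(u)=\frac u2+\frac\pi4-\frac2\pi\sum_{n\le N,\ n\ \mathrm{odd}}\frac{\cos(nu)}{n^2}
\]
differs from $\max\{u,0\}$ by at most $1/N$ on $[-\pi,\pi]$. Replace all the activations by $\rho$. Inductively, the error increases by at most $1/N$ per layer, and the arguments stay in $[-2,2]$. The resulting function $\widetilde f$ satisfies $\|f-\widetilde f\|_\infty\le\varepsilon/2$.

Let $D=2+\log N$. By (\ref{E08}) and $\sinh t\le1.2\,t$ on $[0,1]$, we have $\nu(\rho\circ h)\le D\nu(h)$ whenever $\nu(h)\le1/N$. Take $\theta=1/(4ND^{L-1})$. By induction from (\ref{E07}), the seminorm of every unit, and of $\widetilde f$, is at most $\sqrt2/(4N)$. Then (\ref{E09}) gives $\|G^{-\theta/2}\widetilde f\|\le2$. By Lemma \ref{LEM1}, $\widetilde f$ is within $\varepsilon/2$ of a function of norm at most $(4/\varepsilon)^{1/\theta}$, as required.

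\medskip
\noindent \textbf{Proof of Theorem \ref{THM4}}

Comparison with the zero function gives $\|\widehat g\|_{\HH}\le\lambda^{-1/2}$. The functions in the ball of this radius are bounded by $(2/\lambda)^{1/2}$, so the loss is $C\lambda^{-1/2}$-Lipschitz on their range. The Rademacher complexity of the ball is at most $(2/(\lambda\ell))^{1/2}$. By symmetrization and contraction \cite{Bartlett02}, for every fixed $g\in\HH$,
\[
\E\,\risk(\widehat g)\le\risk(g)+\lambda\|g\|_{\HH}^2+\frac{C}{\lambda\sqrt\ell}.
\]
Given $f\in\F(B)$, choose $g$ as in (\ref{E05}). Since $|y-f(x)|\le2$,
\[
\risk(g)+\lambda\|g\|_{\HH}^2\le\risk(f)+8\lambda^{\theta/2}+4\lambda^\theta .
\]
Substitute $\lambda=\ell^{-1/3}$ and $\theta=1/(5\Lambda)$.

\medskip
\noindent \textbf{Proof of Theorem \ref{THM5}}

Expanding $e^{\langle z,z'\rangle}$ in powers shows that, in multi-index notation, the Gaussian RKHS norm is given by
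\begin{equation}\label{E12}
\Big\|e^{-\|z\|^2/2}\sum_na_nz^n\Big\|^2=\sum_nn!\,a_n^2 .
\end{equation}

Let $t=\log_2(1/\varepsilon)$. For $\Lambda$ large enough, we can choose an integer $k=2^p$ with $t/64<k\le t/32$, and a multiple $d$ of $4$ with $\Lambda k/14\le d\le\Lambda k/7$. Let $x=\sigma/\sqrt{2d}$, where $\sigma$ is uniform on $\{\pm1\}^{2d}$. For each subset $S$ of $d$ coordinates, let $\chi_S=\prod_{a\in S}\sigma_a$. These functions are orthonormal, and their number is
\[
M=\binom{2d}{d}\ge2^d\ge\varepsilon^{-\Lambda/900}.
\]

Identify $\R^2$ with $\mathbb{C}$, and let $f_S$ be the composition of the following layers:
\begin{align*}
x&\mapsto u=\frac{\pi}{2k}\sum_{a\in S}\sigma_a, &&\textrm{norm }\ \pi d/(\sqrt2\,k)\le\Lambda/3,\\
u&\mapsto z=e^{-1/2}\,e^{\mathrm{i}u}\,e^{-u^2/2}, &&\textrm{norm }\ 1,\\
z&\mapsto 2^{-j}\,8^{-1/2}\,z^2\,e^{-|z|^2/2}, &&\textrm{norm }\ 2^{-j}\quad(j=1,\ldots,p),\\
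z&\mapsto \mathrm{Re}(z)\,e^{-|z|^2/2}, &&\textrm{norm }\ 1 .
\end{align*}
The norms of the non-linear layers follow from (\ref{E12}). Thus $f_S\in\F(B)$ with $B=(\Lambda/3,1,2^{-1},\ldots,2^{-p})$. The gain of this class is at most $\frac\Lambda3\cdot\frac32\cdot e^{1/2}\le\Lambda$.

Each squaring layer doubles the argument of $z$. Hence $f_S=Q(u)\cos(ku)$, where $Q$ is a positive function independent of $S$. Since $4$ divides $d$, we have $\cos(ku)=\chi_S$. Let $\rho_j$ be the modulus of $z$ after $j$ squarings, when $u=0$. Then $\rho_0=e^{-1/2}$ and $2^{-j-3}\rho_{j-1}^2\le\rho_j\le1$, so that
\[
\log_2(1/\rho_p)\le k\Big(1+\sum_{j\ge1}(j+3)2^{-j}\Big)=6k .
\]
It follows that $Q(0)\ge2^{-7k}$. The event $u=0$ has probability at least $1/\sqrt{2d}$. The number $\gamma:=\E f_S\chi_S=\E Q(u)\le 1$ therefore satisfies
\[
\gamma^2\ge\frac{2^{-14k}}{2d}\ge\frac{3\cdot2^{-15k}}{\Lambda}\ge3\,\varepsilon^{15/32}\varepsilon^{1/2}\ge3\varepsilon .
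\]
Moreover, $f_S$ depends only on the coordinates in $S$, so $\E f_S\chi_T=0$ for all other sets $T$ of size $d$.

(a) Let $\Phi$ be the feature map of the kernel, and let $g_S$ be the approximation of $f_S$. Since $\varepsilon\le\gamma/2$,
\[
\gamma/2\le\E g_S\chi_S\le R\,\|\E\chi_S\Phi(x)\| .
\]
By Bessel's inequality, $\sum_S\|\E\chi_S\Phi(x)\|^2\le\E\|\Phi(x)\|^2\le1$. Hence $R^2\ge M\gamma^2/4\ge 3M\varepsilon/4$.

(b) Choose $S$ uniformly at random, let $y=f_S(x)$, and condition on the inputs $x_i$. The output lies in a space $V$ of dimension at most $\ell m$ that does not depend on $S$. Let $\Pi$ be the orthogonal projection onto the span of the $\chi_S$, and let $P$ be the orthogonal projection onto $\Pi V$. Since $\Pi f_S=\gamma\chi_S$, every $h\in V$ satisfies
\[
\E(f_S-h)^2\ge\gamma^2\left(1-\|P\chi_S\|^2\right).
\]
The average of the right side over $S$ is at least $3\varepsilon(1-\ell m/M)$. Hence $\ell m\ge2M/3$.

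(c) Choose $S$ uniformly at random and let $y=\chi_S$. The function $\gamma f_S$ belongs to $\F(B)$ and has risk at most $1-\gamma^2$. A successful output $h$, which we may clip to $[-1,1]$, has risk at most $1-2\varepsilon$. It must therefore satisfy $\E h\chi_S\ge\varepsilon$.

Fix the internal randomness of the algorithm. Write each query as $\phi=\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$, and consider the run in which the answer is always $\E\phi_0$. This run does not depend on $S$. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ sets $S$, and the final output is successful for at most $\varepsilon^{-2}$ sets. Against an oracle that gives these answers whenever they are valid, the probability of success is at most $(q\tau^{-2}+\varepsilon^{-2})/M$. Hence $q/\tau^2\ge M/2-\varepsilon^{-2}$.

In all three cases, the stated bound follows from $M\ge\varepsilon^{-\Lambda/900}$ when $\Lambda$ is large enough.

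\end{document}
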